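# Minimax Regret for Every Symmetric Loss Class in Multi-Armed Bandits using Scale-Wise Stability-Penalty Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-dependent bandit bounds measure loss vectors by their sparsity or by one $\ell_p$ norm, and each measure has its own algorithm or tuning. We ask what the optimal regret is for an arbitrary symmetric measure of size. Let $\mathcal L\subseteq[-1,1]^K$ be any normalized class of loss vectors that is closed under permutations, sign changes and zeroing of coordinates. We prove that for every $T\ge K$, its minimax pseudo-regret against adaptive adversaries equals, up to universal constants,
$$\sqrt T\,\max_{v\in\operatorname{conv}\{\ell^2:\,\ell\in\mathcal L\}}\ \sum_{k=1}^K\sqrt{\frac{v_k}{k}}\;+\;K\ln\frac{eT}{K}.$$
One algorithm, whose only input is $K$, attains this rate for all classes and horizons at once. It also adapts optimally to the total variation in every symmetric 2-convex norm, and it has variance-dependent logarithmic regret in stochastic bandits. The algorithm runs stability-penalty matching separately on each dyadic scale of the sampling probability.

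**Keywords:** multi-armed bandits, minimax regret, symmetric norms, best-of-both-worlds, stability-penalty matching

## 1 Introduction

In each round $t$ of the $K$-armed bandit problem (Auer et al., 2002), an adversary picks $\ell_t\in[-1,1]^K$, and the learner picks an arm $I_t$ and sees only $\ell_{t,I_t}$. The learner is judged by the pseudo-regret
$$R_T=\max_{a\in[K]}\mathbb E\Big[\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,a})\Big].$$
The worst-case rate $\sqrt{KT}$ improves when the loss vectors are sparse or stay close to a fixed vector (Hazan and Kale, 2011; Kwon and Perchet, 2016; Bubeck et al., 2018).

Nguyen, Ito, Komiyama and Mehta (2025) combined such improvements with best-of-both-worlds (BOBW) guarantees. They treat sparsity, the soft sparsity constraint $\mathbb E\|\ell_t\|_{2/\alpha}^2\le U$, and the $\ell_2$ and $\ell_\infty$ total variations. This takes three algorithms, each with a Tsallis exponent $\alpha$ that must be chosen in advance.

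All of these quantities ignore the order and the signs of the coordinates. This suggests the following question.

> *What is the optimal regret under an arbitrary symmetric restriction on the loss vectors, and can one BOBW algorithm attain it for all such restrictions?*

We answer both parts for adaptive adversaries. Our algorithm is an instance of optimistic follow-the-regularized-leader (FTRL), whose regret splits into a stability term and a penalty term. Stability-penalty matching (SPM; Ito et al., 2024) strengthens the regularizer in each round until the new penalty equals that round's stability term. The real-time version of Nguyen et al. (2025) computes the stability term from the observed loss. These methods learn multipliers for a regularizer of fixed shape. We use SPM to learn the shape as well.

### 1.1 Main Contributions and Techniques

Table 1 compares our rates with earlier ones, and Appendix A discusses related works.

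- Section 2 introduces *scale-wise SPM*. After playing an arm that had probability about $2^{-j}$, the algorithm adds curvature to the regularizer at that scale.
- Section 3 determines the minimax regret of every symmetric class for every $K$ and $T$ (Theorem 4), and shows that scale-wise SPM attains it with a BOBW guarantee (Theorem 3). The lower bound uses a random elimination tournament whose stages overlap in time.
- Section 4 shows that the optimal coefficient of the total variation in a symmetric 2-convex norm is the dual norm of $(1,1/\sqrt2,\dots,1/\sqrt K)$. The algorithm attains it without knowing the norm.

**Table 1.** Adversarial regret. Every entry in the last column is both an upper and a lower bound. Earlier bounds are from Kwon and Perchet (2016), Bubeck et al. (2018) and Nguyen et al. (2025). The quantities $\Gamma$ and $\kappa$ and the examples are defined in Sections 1.2 and 3.3.

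| Loss vectors | Earlier upper bound | Earlier lower bound | This work |
|---|---|---|---|
| Any symmetric class | – | – | $\Gamma(\mathcal L)\sqrt T$ |
| Soft sparsity | $\sqrt{\frac{K^{1-\alpha}UT}{\alpha(1-\alpha)}}$, $\alpha$ known | $\sqrt{K^{1-\alpha}UT}$ | $\sqrt{\kappa K^{1-\alpha}UT}$ |
| $S$-sparse | $\sqrt{ST\ln\frac{eK}S}$, $S$ known | $\sqrt{ST}$ | $\sqrt{ST\ln\frac{eK}S}$ |
| One spike plus dense noise | $\frac{\sqrt T\ln K}{\sqrt{\ln\ln K}}$ | – | $\sqrt{T\ln K}$ |
| Additive term | $K\ln T$ | – | $K\ln\frac{eT}K$ |

Our lower bound on the leading term uses an adaptive adversary, whereas the earlier lower bounds in the table use oblivious ones. Our upper bounds and the additive lower bound hold in both models.

### 1.2 Problem Setup

We assume $K\ge2$. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. We write $\mathcal P_K$ for the probability simplex and $e_i$ for the standard basis vectors. For $x\in\mathbb R^K$, the vector $x^2$ is the coordinate-wise square, and $x_{(k)}$ is the $k$-th largest of $|x_1|,\dots,|x_K|$.

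In the *adversarial regime*, $\ell_t$ may depend on the earlier rounds and on the adversary's own randomness.

Let $P_i=\mathbb E\sum_t\mathbb 1\{I_t=i\}$. The *self-bounding constraint* (Zimmert and Seldin, 2021) requires $R_T\ge\sum_{i\ne i^*}\Delta_iP_i-C$ for some arm $i^*$, gaps $\Delta_i>0$ and $C\ge0$. Stochastic bandits with a unique best arm satisfy it with $C=0$. We write $\Delta_{\min}=\min_{i\neq i^*}\Delta_i$.

**Definition 1 (Symmetric class).** A compact set $\mathcal L\subseteq[-1,1]^K$ is a symmetric class if it contains $e_1$ and is closed under permuting coordinates, changing their signs and replacing them by zero. We define
$$\mathcal V(\mathcal L)=\operatorname{conv}\{\ell^2:\ell\in\mathcal L\},\qquad\Gamma(\mathcal L)=\max_{v\in\mathcal V(\mathcal L)}\sum_{k=1}^K\sqrt{v_k/k}.$$
The minimax regret $R_T^*(\mathcal L)$ is the infimum over algorithms of the supremum of $R_T$ over adversaries that always choose $\ell_t\in\mathcal L$.

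The condition $e_1\in\mathcal L$ only fixes the scale, and $\mathcal L$ need not be convex.

The data-dependent counterpart of $\Gamma$ uses the **sorted variations** around a fixed center $\mu\in[-1,1]^K$, namely $V_k=\mathbb E\sum_{t=1}^T(\ell_t-\mu)_{(k)}^2$. Let
$$\mathcal U(\mu)=\Big\{u\in\mathbb R_+^K:\sum_{k\in A}u_k\le V_1+\dots+V_{|A|}\text{ for all }A\subseteq[K]\Big\},\qquad\Gamma_T(\mu)=\max_{u\in\mathcal U(\mu)}\sum_{k=1}^K\sqrt{u_k/k}.$$

## 2 Stability-Penalty Matching with Scale-Wise Learning Rates

We say that a probability $p$ has *scale* $j\ge0$ if $2^{-j-1}<p\le2^{-j}$. To each scale we assign a convex function on $[0,1]$:
$$g_0(y)=(1-y)\ln(1-y),\qquad g_j(y)=2^{-j}\big(e^{-2^jy}-1\big)\quad(j\ge1).$$
For $j\ge1$, the function $g_j$ has curvature of order $2^j$ on scale $j$. For all $j\ge0$,
$$0\le-g_j(y)\le\min(y,2^{-j}).\tag{1}$$
The regularizer has one learning rate for each arm and scale:
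$$\phi_t(x)=\sum_{i=1}^Kf_{t,i}(x_i),\qquad f_{t,i}(y)=9\big(g_0(y)-\ln y\big)+\sum_{j\ge0}\beta_{t,i,j}\,g_j(y).$$
The loss predictions are also kept by scale. The algorithm stores numbers $\nu_{t,i,j}\in[-1,1]$, and $M_{t,i}:(0,1]\to[-1,1]$ denotes the piecewise linear interpolation of the points $(2^{-j},\nu_{t,i,j})$.

---

**Algorithm 1: Scale-wise SPM for losses in $[-1,1]$**

**Input:** $K$. Initialize $L_0=0$ and $\beta_{1,i,j}=\nu_{1,i,j}=0$.

**For** $t=1,2,\dots$:

1. Compute $p_t=\arg\min_{x\in\mathcal P_K}\ \langle L_{t-1},x\rangle+\sum_i\int_0^{x_i}M_{t,i}(y)\,dy+\phi_t(x)$, and set $m_{t,i}=M_{t,i}(p_{t,i})$.
2. Draw $I_t\sim p_t$ and observe $\ell_{t,I_t}$. Let $j_t$ be the scale of $p_{t,I_t}$, and let $\delta_t=\ell_{t,I_t}-m_{t,I_t}$.
3. Set $\hat\ell_t=m_t+(\delta_t/p_{t,I_t})e_{I_t}$ and $L_t=L_{t-1}+\hat\ell_t$.
4. Set $z_t=(1-p_{t,I_t})\delta_t^2$ and $c_t=z_t/(9+2^{-j_t}\beta_{t,I_t,j_t})$.
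5. For every $i$, set $\beta_{t+1,i,j_t}=\beta_{t,i,j_t}+c_t\big(1+2^{j_t}\mathbb 1\{i=I_t\}\big)$.
6. Set $\nu_{t+1,I_t,j_t}=\nu_{t+1,I_t,j_t+1}=\ell_{t,I_t}$. All other entries of $\beta$ and $\nu$ are unchanged.

---

Only finitely many entries are nonzero at any time, and Step 1 is a separable strictly convex problem (Appendix B.1). Call $(I_t,j_t)$ the *type* of round $t$, and let $Z_{i,j}$ be the expected sum of $z_t$ over the rounds $t\le T$ of type $(i,j)$.

**Lemma 2.** For every $T\ge K$, Algorithm 1 satisfies
$$R_T\le32\sum_{j\ge0}\min\Bigg\{\sqrt{2^j\sum_{i}Z_{i,j}},\ \sum_{i}\sqrt{Z_{i,j}}\Bigg\}+9K\ln\frac{eT}K.$$

*Proof (Sketch).* The stability term of round $t$ is $O(c_t)$. Step 5 makes two SPM updates, one shared by all arms and one private to $I_t$. By the two bounds in (1), each has penalty at most $c_t$. The shared update gives the first entry of the minimum, and the private update gives the second. The full proof is in Appendix B. ∎

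## 3 Application I: Optimal BOBW Bounds for Symmetric Classes

**Theorem 3.** For all $T\ge K$ and $\mu\in[-1,1]^K$, Algorithm 1 has all of the following guarantees.

- In the adversarial regime,
$$R_T\lesssim\Gamma_T(\mu)+K\ln\frac{eT}K,\tag{2}$$
$$R_T\lesssim\sqrt{K\ln(T)\,\mathbb E\sum_t(\ell_{t,I_t}-\mu_{I_t})^2}+K\ln T.\tag{3}$$
- Under the self-bounding constraint, suppose that $(\ell_{t,i}-\mu_i)^2$ has conditional mean at most $\sigma_i^2$ given the past. Then
$$R_T\lesssim H+\sqrt{CH}+K\ln T,\qquad H=\sum_{i\ne i^*}\frac{\sigma_i^2\ln T}{\Delta_i}+\frac1{\Delta_{\min}}.\tag{4}$$

In stochastic bandits, $\sigma_i^2$ can be taken to be the variance of arm $i$. The choice $\mu=0$, $\sigma_i=1$ is always valid.

### 3.1 Proof Sketch for Theorem 3

Let $W_j$ be the total squared deviation from $\mu$ that arms accumulate while they are on scale $j$. By Lemma 2, a scale with $2^j\le K$ costs about $\sqrt{W_j}$. Fewer than $2^{j+1}$ arms occupy scale $j$ at any time, so their deviations fit into a block of $2^{j+1}$ coordinates with indices of order $2^j$. This block contributes about $\sqrt{W_j}$ to $\sum_k\sqrt{u_k/k}$. The remaining scales have geometrically decreasing weights, and (2) follows. Bounds (3) and (4) use the second entry of the minimum in Lemma 2. Appendix C gives the full proof.

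### 3.2 A Matching Lower Bound for Every Symmetric Class

**Theorem 4.** For every symmetric class $\mathcal L$ and every $T\ge K$,
$$R_T^*(\mathcal L)\asymp\Gamma(\mathcal L)\sqrt T+K\ln\frac{eT}K,$$
and Algorithm 1 attains this rate. For $T<K$, we have $R_T^*(\mathcal L)\asymp T$.

*Proof (Sketch).* The upper bound is (2) with $\mu=0$.

For the leading term of the lower bound, the adversary hides a good arm in a tournament. In each stage, the learner must either pay to test an arm or pay for the chance that the untested arm is the good one. After the stage, an arm survives with probability equal to half of the likelihood ratio it has accumulated. All survivors then look equally promising, so the learner must pay again in the next stage.

Different stages draw their noise from disjoint blocks of coordinates, so they can run at the same time on different groups of arms. Each of the $\Theta(\ln K)$ stages can therefore last $\Omega(T)$ rounds, and their costs add up to order $\Gamma(\mathcal L)\sqrt T$. Appendix D gives the full proof. ∎

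### 3.3 Implications for Sparse and Approximately Sparse Losses

The following computations are proved in Appendix E.

**Corollary 5.**

1. *Soft sparsity.* Let $\alpha\in(0,1]$ and $1\le U\le K^\alpha$. Put $S=U^{1/\alpha}$ and $\kappa=\min\{\ln(eK/S),\frac1{1-\alpha}\}$. For losses in $[-1,1]^K$ with $\mathbb E\|\ell_t\|_{2/\alpha}^2\le U$ and $T\ge K$, the minimax regret is of order
$$\sqrt{\kappa K^{1-\alpha}UT}+K\ln(eT/K).$$
The class of $S$-sparse losses has the same rate as the case $\alpha=1$, $U=S$.
2. *Power-law decay.* For $0\le\theta\le\frac12$, the class $\{\ell:\ell_{(k)}\le k^{-\theta}\text{ for all }k\}$ has $\Gamma=\sum_{k\le K}k^{-\theta-1/2}$.
3. *One spike plus dense noise.* Let $K\ge16$. The class $\{\ell:\ell_{(1)}\le1,\ \ell_{(2)}\le\sqrt{\ln(K)/K}\}$ has $\Gamma\asymp\sqrt{\ln K}$. Every $\ell_p$ ball with $p\ge2$ that contains it has $\Gamma\gtrsim\ln K/\sqrt{\ln\ln K}$.
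4. *Changing sparsity.* Let $K\ge16$ be a power of two. Let $\mathcal L_S$ consist of the $S$-sparse vectors with $\|\ell\|_\infty^2\le\frac{\ln(eK)}{S\ln(eK/S)}$. Then $\Gamma(\mathcal L_S)\asymp\sqrt{\ln K}$ for every $S$, but $\Gamma(\bigcup_S\mathcal L_S)\gtrsim\sqrt{\ln K\ln\ln K}$.

In parts 3 and 4, we apply the formula for $\Gamma$ to rescaled classes as well.

**Remark 6.** Part 3 shows that $\ell_p$-based bounds can lose an unbounded factor even with the best exponent. Part 4 shows that the sparse rate does not add up across rounds. With $S_t=\|\ell_t\|_0$, no algorithm has regret $O\big((\mathbb E\sum_t\|\ell_t\|_\infty^2S_t\ln\frac{eK}{S_t})^{1/2}+K\ln T\big)$ against all adaptive adversaries.

## 4 Application II: Total Variation in an Unknown Norm

Let $N$ be a norm that is invariant under permutations and sign changes, with $N(e_1)=1$, and let $\|x\|=\sqrt{N(x^2)}$. Norms of this form are the symmetric 2-convex norms, and they include $\ell_p$ for $2\le p\le\infty$. Let $\|\cdot\|_*$ be the dual norm, and put
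$$w=(k^{-1/2})_{k\le K},\qquad Q_{\|\cdot\|}=\min_{\mu\in[-1,1]^K}\mathbb E\sum_t\|\ell_t-\mu\|^2.$$

**Theorem 7.** For $T\ge K$, Algorithm 1 satisfies
$$R_T\lesssim\|w\|_*\sqrt{Q_{\|\cdot\|}}+K\ln(eT/K)$$
for all such norms at once. Conversely, for each such norm and each $q\in(0,T]$, every algorithm has $R_T\gtrsim\|w\|_*\sqrt q$ against some adversary with $Q_{\|\cdot\|}\le q$.

*Proof.* Take the minimizing $\mu$ and any $u\in\mathcal U(\mu)$. Lemma 12 (Appendix C) and the convexity of $N$ give $N(u)\le N(V)\le Q_{\|\cdot\|}$. Hence $\langle w,\sqrt u\rangle\le\|w\|_*\sqrt{Q_{\|\cdot\|}}$, and (2) applies.

The unit ball of $\|\cdot\|$ is a symmetric class whose set of squares is convex, so it has $\Gamma=\|w\|_*$. The converse follows from Theorem 4 after multiplying all losses by $\sqrt{q/T}$. ∎

**Remark 8.** Write $Q_p$ for the variation in the $\ell_p$ norm. Up to the additive term, Theorem 7 gives $\sqrt{Q_2\ln K}$, $\sqrt{KQ_\infty}$ and $\sqrt{KT}$ together.

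For losses in $[0,1]$, let $L^*$ be the expected loss of the best arm. Taking $\mu=0$ in (3) bounds the sum by $L^*+R_T$, and taking $\mu=\mathbf 1$ bounds it by $T-L^*-R_T$. This gives $\sqrt{K\min(L^*,T-L^*)\ln T}$. For stochastic $S$-sparse losses, $\sum_i\sigma_i^2\le S$, so (4) gives $S\ln(T)/\Delta_{\min}$.

Thus one algorithm matches or improves all three results in Table 1 of Nguyen et al. (2025), up to the additive $K\ln T$ that their proofs also incur. It avoids their factor $K^{\alpha/2}$ in the worst case, their factor $\sqrt{\ln T}$ in the $Q_\infty$ bound, and their factor $\ln K$ in the sparse stochastic bound.

## 5 Conclusion and Future Works

Against adaptive adversaries, the single number $\Gamma(\mathcal L)$ determines the minimax regret of a symmetric class at every horizon. Adapting to an unknown class costs only a constant factor, even together with logarithmic stochastic regret. Our results do not determine the leading term against oblivious adversaries, which may be smaller. Other natural targets are classes without permutation symmetry, such as group-sparse losses, and classes without sign symmetry.

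## Appendix A. Related Works

**Data-dependent bounds.** The closest work is Nguyen et al. (2025), whose soft sparsity constraint prompted our question. Bubeck et al. (2018) proved the $\sqrt{Q_2\ln K}$ bound and noted $\ell_p$ bounds for nonnegative losses. Stabilizing FTRL by adding a log-barrier is their idea. Tsuchiya et al. (2023) adapted to unknown sparsity up to logarithmic factors. With full information, regret under general norms is governed by martingale type (Srebro et al., 2011). We know of no earlier explicit characterization for general symmetric classes under bandit feedback.

**Best-of-both-worlds bounds.** Bounds (3) and (4) are essentially those of Ito et al. (2022). What is new is that they hold together with (2). Zhang (2026) obtains a BOBW algorithm with regret $O(\sqrt{KL^*}+K)$. This is sharper than our first-order bound, but it does not address norms or variations.

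We borrow the following ingredients:

- optimistic FTRL (Rakhlin and Sridharan, 2013);
- the last observed loss as a prediction (Wei and Luo, 2018);
- arm-dependent learning rates (Wei and Luo, 2018; Ito, 2021);
- the function $g_0$ (Zimmert et al., 2019; Ito et al., 2022).

**Lower bounds.** Gerchinovitz and Lattimore (2016) proved an $\Omega(\sqrt{Q_2})$ bound. Erez et al. (2026) showed that a lower-order term linear in $K$ is necessary in the sample complexity of sparse contextual bandits. Appendix D.1 follows Auer and Chiang (2016) in improving an arm during a phase in which it is rarely played. Chase et al. (2025) used an adaptive adversary, a null environment and a safe arm to prove a tight bound for bandits with expert advice. Appendix D.2 shares these three features but uses a different construction. Its survival rule is the weight-equalizing "Russian roulette" step from Monte Carlo simulation.

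## Appendix B. Proofs for Section 2

### B.1 Proof for Lemma 2

Let $D_t$ be the Bregman divergence of $\phi_t$. Throughout, $x$ ranges over the relative interior of $\mathcal P_K$. We use the following lemma, proved in Appendix B.2.

**Lemma 9.** For all $t$ and $x$, we have $\langle\hat\ell_t-m_t,p_t-x\rangle-D_t(x,p_t)\le20c_t$.

**The update.** On scale $j$, the slope of $M_{t,i}$ at $y$ has absolute value at most $2^{j+2}\le4/y$, while $f_{t,i}''(y)\ge9/y^2$. So the objective in Step 1 is strictly convex, and it diverges at the boundary of $\mathcal P_K$. At its unique minimizer, $L_{t-1}+m_t+\nabla\phi_t(p_t)$ is a multiple of $\mathbf 1$. Therefore
$$\langle L_{t-1}+m_t,x\rangle+\phi_t(x)=\langle L_{t-1}+m_t,p_t\rangle+\phi_t(p_t)+D_t(x,p_t).\tag{5}$$

**Regret decomposition.** By Step 5 and (1),
$$\phi_t(x)-\phi_{t+1}(x)=-c_t\Big(\sum_ig_{j_t}(x_i)+2^{j_t}g_{j_t}(x_{I_t})\Big)\le2c_t.$$
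Let $\Phi_t=\min_x\langle L_{t-1},x\rangle+\phi_t(x)$. Using (5) and then Lemma 9,
$$\begin{aligned}\langle L_t,x\rangle+\phi_{t+1}(x)&\ge\Phi_t+\langle m_t,p_t\rangle+D_t(x,p_t)+\langle\hat\ell_t-m_t,x\rangle-2c_t\\&\ge\Phi_t+\langle\hat\ell_t,p_t\rangle-22c_t.\end{aligned}$$
Minimize over $x$ and sum over $t$. For $u=(1-\frac KT)e_a+\frac1T\mathbf 1$, this gives
$$\sum_t\langle\hat\ell_t,p_t-u\rangle\le\phi_{T+1}(u)-\Phi_1+22\sum_tc_t.$$
By (1) and the AM-GM inequality, $\phi_{T+1}(u)\le9K\ln T$ and $\Phi_1\ge9K\ln K-9$. The estimate $\hat\ell_t$ is conditionally unbiased, and replacing $u$ by $e_a$ costs at most $2K$. Since $9+2K\le9K$,
$$R_T\le22\,\mathbb E\sum_tc_t+9K\ln(eT/K).\tag{6}$$

**Bounding $\sum_tc_t$.** Let $A_{t,i,j}$ be the sum of $c_s$ over the rounds $s<t$ of type $(i,j)$, and let $A_{t,j}=\sum_iA_{t,i,j}$. Then $\beta_{t,i,j}=A_{t,j}+2^jA_{t,i,j}$. In a round of type $(i,j)$, we thus have
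$$z_t=c_t\big(9+2^{-j}A_{t,j}+A_{t,i,j}\big).$$
Since $c_t\le4/9$, it follows that
$$A_{t+1,i,j}^2-A_{t,i,j}^2=c_t(2A_{t,i,j}+c_t)\le2z_t,\qquad A_{t+1,j}^2-A_{t,j}^2=c_t(2A_{t,j}+c_t)\le2^{j+1}z_t.$$
Summing over rounds and applying Jensen's inequality yields
$$\mathbb EA_{T+1,j}\le\sqrt2\,\min\Big\{\sqrt{2^j\textstyle\sum_iZ_{i,j}},\ \textstyle\sum_i\sqrt{Z_{i,j}}\Big\}.$$
Finally, $\sum_tc_t=\sum_jA_{T+1,j}$ and $22\sqrt2\le32$, so (6) proves the lemma. ∎

### B.2 Stability Proof

*Proof of Lemma 9.* Write $p=p_{t,I_t}$, $j=j_t$, $\beta=\beta_{t,I_t,j}$, $f=f_{t,I_t}$ and $a=\delta_t/p$. Note that $|a|\le2/p$. Let $d_f$ be the Bregman divergence of $f$. The other coordinates contribute nonnegatively to $D_t$, so it suffices to bound the concave function
$$F(y)=a(p-y)-d_f(y,p),\qquad y\in(0,1).$$

*Case $j=0$.* Put $B=9+\beta$. Then $d_f\ge Bd_{g_0}$ and $|a|\le4\le B$. The function $a(p-y)-Bd_{g_0}(y,p)$ is maximized over $y<1$ at $1-y=(1-p)e^{a/B}$. Hence
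$$F(y)\le B(1-p)\big(e^{a/B}-1-a/B\big)\le(1-p)a^2/B\le4c_t.$$

*Case $j\ge1$.* For $y\in[p/2,3p/2]$, we have $2^jy\le3/2$ and $2^jp^2\ge2^{-j}/4$. Therefore
$$p^2f''(y)\ge\frac{9p^2}{y^2}+\beta\,2^jp^2e^{-3/2}\ge4+\frac{2^{-j}\beta}{20}=:\rho.$$
At both endpoints of this interval, $|f'(y)-f'(p)|\ge2/p\ge|a|$. So $F'(p/2)\ge0\ge F'(3p/2)$, and $F$ attains its maximum in the interval. There,
$$F(y)\le a(p-y)-\frac{\rho\,(p-y)^2}{2p^2}\le\frac{\delta_t^2}{2\rho}\le\frac{10\,\delta_t^2}{9+2^{-j}\beta}\le20c_t,$$
where the last step uses $1-p\ge1/2$. ∎

## Appendix C. Proofs of the Upper Bounds in Section 3

### C.1 Proof for Theorem 3

Fix $\mu$ and put $r_t=\ell_{t,I_t}-\mu_{I_t}$. Let $X_{i,j}$ be the expected sum of $r_t^2$ over the rounds of type $(i,j)$, with $X_{i,-1}=0$. Let $B_{t,j}$ be the set of arms whose probability in round $t$ has scale $j$, and define
$$W_j=\mathbb E\sum_t\sum_{i\in B_{t,j}}(\ell_{t,i}-\mu_i)^2.$$
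An arm in $B_{t,j}$ is drawn with probability at most $2^{-j}$, so $\sum_iX_{i,j}\le2^{-j}W_j$. We use two lemmas, proved in Appendix C.2.

**Lemma 10.** $Z_{i,j}\le6(X_{i,j-1}+X_{i,j}+X_{i,j+1})+4\min(1,T2^{-j})$.

**Lemma 11.** $\sum_{j\ge0}\sqrt{\min(1,K2^{-j})\,W_j}\le5\,\Gamma_T(\mu)$.

**Adversarial regime.** Let $k_j=\min(2^j,K)$. By Cauchy–Schwarz, the minimum in Lemma 2 is at most $\sqrt{k_j\sum_iZ_{i,j}}$. Consecutive values of $k_j$ differ by at most a factor of two, so Lemma 10 gives
$$R_T\lesssim\sum_j\sqrt{k_j2^{-j}W_j}+\sum_j\sqrt{k_jK\min(1,T2^{-j})}+K\ln\frac{eT}K.$$
Lemma 11 bounds the first sum. In the second sum, the ranges $2^j<K$ and $2^j>T$ are geometric series of total size $O(K)$. There are at most $1+\log_2(T/K)$ other terms, each equal to $K$. This proves (2).

Next, let $X_i=\sum_jX_{i,j}$. For $2^j\le T$, use Lemma 10 and Cauchy–Schwarz. For $2^j>T$, use $Z_{i,j}\le4T2^{-j}$. Together these give
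$$\sum_j\sqrt{Z_{i,j}}\lesssim\sqrt{X_i\ln T}+\ln T.\tag{7}$$
Insert (7) into the second entry of the minimum in Lemma 2. Cauchy–Schwarz over the arms then proves (3).

**Self-bounding constraint.** For $i\ne i^*$, apply (7) with $X_i\le\sigma_i^2P_i$. For $i^*$, the factor $1-p_{t,I_t}$ in $z_t$ gives
$$Z_{i^*,j}\le4\cdot2^{-j}\,\mathbb E\sum_t(1-p_{t,i^*})=4\cdot2^{-j}\sum_{i\ne i^*}P_i.$$
Lemma 2, Cauchy–Schwarz and the constraint now yield
$$R_T\lesssim\sum_{i\ne i^*}\sqrt{\sigma_i^2P_i\ln T}+\sqrt{\sum_{i\ne i^*}P_i}+K\ln T\lesssim\sqrt{H(R_T+C)}+K\ln T.$$
Solving for $R_T$ proves (4). ∎

### C.2 Technical Lemmas

*Proof of Lemma 10.* A round of type $(i,j)$ occurs with probability at most $\min(1,T2^{-j})$, and the first one contributes at most $4$.

In a later round $t$ of this type, $m_{t,i}$ is a convex combination of $\nu_{t,i,j}$ and $\nu_{t,i,j+1}$. These entries were last written in rounds $s,s'<t$ with $I_s=I_{s'}=i$, $j_s\in\{j-1,j\}$ and $j_{s'}\in\{j,j+1\}$. Hence
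$$z_t\le\delta_t^2\le2r_t^2+2r_s^2+2r_{s'}^2.$$
Round $t$ overwrites both entries, so the maps $t\mapsto s$ and $t\mapsto s'$ are injective. Summing over $t$ and taking expectations proves the claim. ∎

*Proof of Lemma 11.* Let $J=\{j\ge0:2^{j+2}\le K\}$. For $j\in J$, the blocks $\{2^{j+1},\dots,2^{j+2}-1\}$ are disjoint subsets of $[K]$. Moreover, $|B_{t,j}|<2^{j+1}$.

Build a vector $y_t$ as follows. For each $j\in J$, place the numbers $(\ell_{t,i}-\mu_i)^2$, $i\in B_{t,j}$, at distinct uniformly random positions of block $j$. Put zeros elsewhere. Each arm is used at most once, so $u=\mathbb E\sum_ty_t$ belongs to $\mathcal U(\mu)$. On block $j$, we have $u_k=W_j/2^{j+1}$. Therefore
$$\Gamma_T(\mu)\ge\sum_{j\in J}2^{j+1}\sqrt{\frac{W_j}{2^{j+1}\,2^{j+2}}}=\sum_{j\in J}\sqrt{W_j/2}.$$

For the other scales, $\sum_{j\notin J}K2^{-j}\le8$ and $\sum_jW_j=\|V\|_1$. By Cauchy–Schwarz, they contribute at most $\sqrt{8\|V\|_1}$. Since $V$ is nonincreasing, the constant vector with entries $\|V\|_1/K$ lies in $\mathcal U(\mu)$. This shows $\sqrt{\|V\|_1}\le\Gamma_T(\mu)$. The claim follows from $\sqrt2+\sqrt8\le5$. ∎

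**Lemma 12.** Let $\mathcal W\subseteq\mathbb R_+^K$ be convex and closed under permuting and zeroing coordinates. If $V\in\mathcal W$, then $\mathcal U(\mu)\subseteq\mathcal W$.

*Proof.* This is a standard fact about weak majorization. Let $u\in\mathcal U(\mu)$ and $c\in\mathbb R^K$, and let $c^+$ be the positive part of $c$. Summation by parts gives $\langle c,u\rangle\le\sum_k(c^+)_{(k)}V_k$. The right side equals $\langle c,V'\rangle$ for some $V'$ obtained by permuting and zeroing coordinates of $V$. So no hyperplane separates $u$ from the convex hull of these finitely many vectors, and that hull lies in $\mathcal W$. ∎

*Proof of the upper bounds in Theorem 4.* If all $\ell_t\in\mathcal L$ and $\mu=0$, then $V\in T\,\mathcal V(\mathcal L)$. Lemma 12 gives $\Gamma_T(0)\le\Gamma(\mathcal L)\sqrt T$, and (2) applies. For $T<K$, use $R_T\le2T$. ∎

## Appendix D. Proof of the Lower Bounds in Theorem 4

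Fix an algorithm, and let $R$ be the supremum of its regret over adversaries with losses in $\mathcal L$. Write $\Gamma=\Gamma(\mathcal L)$. We prove
$$R\ge\frac{\min(T,K)}6,\qquad R\gtrsim K\ln\frac{eT}K\ \text{ for }T\ge K,\qquad R\ge\frac1{56}\Big(\frac{\Gamma\sqrt T}{15}-K\Big).\tag{8}$$
These three inequalities imply the lower bounds in the theorem.

### D.1 The Additive Term

This part uses oblivious adversaries and only the vectors $0$ and $-e_i$, which lie in every symmetric class.

First let $\ell_t=-e_a$ for all $t$, with $a$ uniformly random. The learner sees only zeros until it plays $a$, so it plays $a$ by round $t$ with probability at most $t/K$. Hence $R\ge\frac12\min(T,\lfloor K/2\rfloor)\ge\min(T,K)/6$.

Now let $T\ge K$. In the null environment, the losses are independent across rounds, with $\ell_t=-e_K$ with probability $1/4$ and $\ell_t=0$ otherwise. Fix $a<K$ and an integer $t_0$ with $2R<t_0\le T/4$. Let $q$ be the null probability that $a$ is played in $(t_0,4t_0]$.

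Consider the alternative environment in which, after round $t_0$, the vector $0$ is replaced by $-e_a$. The observations agree with the null until $a$ is first played after $t_0$, so $q$ is the same in both environments. In the alternative, the expected regret against $a$ is at least $-1/4$ per round up to $t_0$. Afterwards it is at least $1/2$ in each round with $I_t\ne a$. Thus
$$R\ge-\frac{t_0}4+\frac{3t_0}2(1-q).$$
Since $R<t_0/2$, we get $q>1/2$.

Put $t_1=\lfloor2R\rfloor+1$. Since $R\ge1/3$, we have $t_1\le5R$. Apply the previous paragraph to every $a<K$ and to $t_0=t_1,4t_1,16t_1,\dots$. Under the null, each play of an arm $a<K$ costs $1/4$, so
$$R\ge\frac{K-1}8\Big\lfloor\log_4\frac T{t_1}\Big\rfloor.$$
With $y=R/K\ge1/6$, this gives $\ln(T/K)\le(16y+1)\ln4+\ln(5y)\lesssim y$. The second inequality in (8) follows.

### D.2 The Leading Term

Since $\Gamma\le2\sqrt K$, the third inequality in (8) is trivial for $T<2K$. Assume $T\ge2K$.

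**Blocks.** Let $v\in\mathcal V(\mathcal L)$ attain $\Gamma$. By rearrangement, we may take $v$ nonincreasing. Write $v=\mathbb E[x^2]$ for a finitely supported random vector $x\in\mathcal L$ with nonnegative coordinates.

Let $n=4^d$ be the largest power of four with $2n\le K$, so that $K<8n$. For each *stage* $s=0,\dots,d$, define
$$n_s=n4^{-s},\qquad\mathcal K_s=\{n_s,\dots,2n_s-1\},\qquad\bar v_s=\frac1{n_s}\sum_{k\in\mathcal K_s}v_k.$$
The blocks $\mathcal K_s$ are disjoint subsets of $[K]$. The intervals $[2n_s-1,8n_s]$ cover $[K]$, and $v_k\le\bar v_s$ for $k\ge2n_s-1$. Since $\sum_{k\le8n_s}k^{-1/2}\le6\sqrt{n_s}$,
$$\Gamma\le6\sum_{s=0}^d\sqrt{n_s\bar v_s}.\tag{9}$$

**Schedule.** Let $\tau$ be the largest multiple of $2^d$ that is at most $T/3$. Then $\tau\ge T/6$. Put $\tau_s=\tau2^{-s}$ and $t_s=\sum_{s'<s}\tau_{s'}$.

Stage $s$ divides the arms $1,\dots,n$ into $2^s$ equal groups of consecutive arms, numbered $l=0,\dots,2^s-1$. Group $l$ receives the *window* of rounds
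$$\big(t_s+l\tau_s,\ t_s+(l+1)\tau_s\big].$$
In stage $s+1$, it splits into groups $2l$ and $2l+1$. Since $t_{s+1}+2l\tau_{s+1}=t_s+(l+1)\tau_s$, the windows of any one arm are disjoint and occur in the order of the stages. At most one window per stage is open at a time, and all windows end by round $3\tau\le T$. Finally, set
$$b_s=\sqrt{\bar v_s\tau/n},\qquad\lambda_s=\frac1{7\max(1,b_s)}.$$

**Environments.** We define environments $a=0,1,\dots,n$. In environment $a\ge1$, arm $a$ is the good arm, and environment $0$ has no good arm. Initially, arms $1,\dots,n$ are *alive*. A window of stage $s$ runs as follows.

1. When the window opens, each alive arm $i$ of its group gets the score $Y_i=1$. The first $n_s$ of these arms are *selected*, or all of them if there are fewer. A selected arm is *active* as long as the window is open and $|Y_i-1|<1/2$.
2. In each round, a fresh copy of $x$ is drawn and shared by all open windows. The window's active arms are assigned distinct uniformly random indices in $\mathcal K_s$. An active arm $i$ with index $k$ gets loss $\pm x_k$. The sign is positive with probability $(1+\lambda_sx_k)/2$ if $i\ne a$, and with probability $(1-\lambda_sx_k)/2$ if $i=a$.
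3. If the learner plays an active arm $i$, its score is multiplied by $(1-\lambda_s\ell_{t,i})/(1+\lambda_s\ell_{t,i})$.
4. When the window closes, each alive arm $i\ne a$ of the group independently stays alive with probability $Y_i/2$. Arm $a$ always stays alive.

Arms that are not active have loss zero. In particular, arm $K$ always has loss zero.

Because $\lambda_s\le1/7$, scores stay in $(0,\frac32\cdot\frac43]=(0,2]$, so rule 4 is well defined. Every $\ell_t$ arises from $x$ by zeroing, permuting and changing signs, so $\ell_t\in\mathcal L$.

**Likelihood ratios.** Let $\mathbb P_a$ and $\mathbb E_a$ refer to environment $a$. Let $\mathcal F_t$ be generated by the learner's random seed, the observed losses and the survival outcomes up to the end of round $t$. Then $I_t$ and the set of active arms in round $t$ are $\mathcal F_{t-1}$-measurable.

Let $\Lambda_{t,a}$ be the density of $\mathbb P_a$ with respect to $\mathbb P_0$ on $\mathcal F_t$. It changes in only two ways:

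- a play of $a$ while it is active multiplies it by the factor in rule 3;
- the survival step of $a$ multiplies it by $2/Y_a$ if $a$ survives, and by $0$ otherwise.

So each window that $a$ survives multiplies the density by exactly $2$. During its window of stage $s$,
$$\Lambda_{t-1,a}=2^s\,Y_a\,\mathbb 1\{a\text{ is alive}\},\tag{10}$$
where $Y_a$ is the score at the start of round $t$.

**Many arms are selected.** Under $\mathbb P_0$, each $\Lambda_{t,i}$ is a martingale with mean one. So is $\Lambda_{t,i}\Lambda_{t,i'}$ for $i\ne i'$, because an observation changes at most one factor and the survival coins are independent.

Evaluate these martingales when a window of stage $s$ opens. By (10), the arms of its group are alive with probability $2^{-s}$ each, and these events are pairwise independent. The number $B$ of alive arms in the group thus has mean $n_s$ and variance at most $n_s$. Hence
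$$\mathbb E_0\min(B,n_s)=n_s-\tfrac12\mathbb E_0|B-n_s|\ge n_s-\tfrac12\sqrt{n_s}\ge n_s/2.$$
Summing over the $2^s$ groups, stage $s$ selects at least $n2^{-s}/2$ arms in expectation.

**Regret decomposition.** Let $\epsilon_{t,i}=\lambda_s\bar v_s$ if arm $i$ is active in stage $s$ at round $t$, and let $\epsilon_{t,i}=0$ if it is not active. Given $\mathcal F_{t-1}$, the good arm has mean loss $-\epsilon_{t,a}$, and every other arm $i$ has mean loss $\epsilon_{t,i}$.

Compare the learner with arm $K$ in environment $0$, and with arm $a$ in environment $a$. This gives
$$R\ge\mathbb E_0\sum_t\epsilon_{t,I_t},\qquad R\ge\mathbb E_a\sum_t\epsilon_{t,a}\mathbb 1\{I_t\ne a\}=\mathbb E_0\sum_t\Lambda_{t-1,a}\,\epsilon_{t,a}\mathbb 1\{I_t\ne a\}.$$
Among the rounds in which arm $i$ is active in stage $s$, let $N_{i,s}$ count those with $I_t=i$, and let $N'_{i,s}$ count the others. By (10), $\Lambda_{t-1,i}\ge2^{s-1}$ in all these rounds. Average the second inequality over $a\in[n]$ and add the first:
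$$2R\ge\sum_{s=0}^d\sum_{i=1}^n\lambda_s\bar v_s\,\mathbb E_0\big[N_{i,s}+\theta_sN'_{i,s}\big],\qquad\theta_s=\frac{2^{s-1}}n\le\frac12.\tag{11}$$

**The cost of one selected arm.** Fix a stage with $b_s\ge1$. Work under $\mathbb P_0$, conditionally on the history at the opening of a window in which arm $i$ is selected. Let $q$ be the probability that its score leaves $(\frac12,\frac32)$ during the window.

The score is a martingale that starts at one. A play of the active arm changes it with conditional variance
$$Y_i^2\,\mathbb E\Big[\frac{4\lambda_s^2x_k^2}{1-\lambda_s^2x_k^2}\Big]\le10\lambda_s^2\bar v_s,$$
where $k$ is uniform on $\mathcal K_s$. The final score satisfies $(Y_i-1)^2\ge1/4$ with probability $q$, so
$$q/4\le10\lambda_s^2\bar v_s\,\mathbb E N_{i,s}.$$
If the score never leaves the interval, then $N_{i,s}+N'_{i,s}=\tau_s$. Moreover, $N_{i,s}+\theta_sN'_{i,s}\ge\frac12N_{i,s}+\theta_s(N_{i,s}+N'_{i,s})$ and $\theta_s\tau_s=\tau/(2n)$. Therefore
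$$\lambda_s\bar v_s\,\mathbb E\big[N_{i,s}+\theta_sN'_{i,s}\big]\ge\frac q{80\lambda_s}+(1-q)\frac{\lambda_sb_s^2}2=q\,\frac{7b_s}{80}+(1-q)\frac{b_s}{14}\ge\frac{b_s}{14}.$$

**Summation.** All terms of (11) are nonnegative. So in every stage, each selected arm contributes at least $\max(b_s-1,0)/14$. Using $n2^{-s}b_s=\sqrt{\tau n_s\bar v_s}$, then (9) and $\tau\ge T/6$, we obtain
$$2R\ge\sum_{s=0}^d\frac{n2^{-s}}2\cdot\frac{b_s-1}{14}\ge\frac1{28}\Big(\sqrt\tau\sum_{s=0}^d\sqrt{n_s\bar v_s}-2n\Big)\ge\frac1{28}\Big(\frac{\Gamma\sqrt T}{15}-K\Big).$$
This proves the third inequality in (8) and completes the proof of Theorem 4. ∎

## Appendix E. Proof for Corollary 5

**Part 1.** The class $\{\ell\in[-1,1]^K:\|\ell\|_{2/\alpha}^2\le U\}$ has
$$\mathcal V=\Big\{v\in[0,1]^K:\sum_kv_k^{1/\alpha}\le S\Big\}.$$
For $\alpha=1$ and integer $S$, this is also the set $\mathcal V$ of the $S$-sparse class. If the constraint holds only in expectation, convexity of $\|\cdot\|_{1/\alpha}$ still gives $V/T\in\mathcal V$ for $\mu=0$. By (2), Lemma 12 and Theorem 4, it suffices to prove $\Gamma^2\asymp\kappa K^{1-\alpha}U$. Note that $\kappa\ge1$ and $\kappa(1-\alpha)\le1$.

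*Upper bound.* The indices $k\le S$ contribute at most $2\sqrt S\le2\sqrt{K^{1-\alpha}U}$. Put $\eta=1/(2-\alpha)$. Then
$$\sum_{S<k\le K}k^{-\eta}\le K^{1-\eta}\min\Big\{\ln\frac{eK}S,\frac1{1-\eta}\Big\}\le2\kappa K^{1-\eta}.$$
By Hölder's inequality, the indices $k>S$ contribute at most $\sqrt{K^{1-\alpha}U}\,(2\kappa)^{1-\alpha/2}$. Since $\kappa^{1-\alpha}\le\kappa^{1/\kappa}\le2$, this is $O(\sqrt{\kappa K^{1-\alpha}U})$.

*Lower bound.* Let $k_0=\lfloor Ke^{-\kappa}\rfloor+1$ and $h=\sum_{k=k_0}^K1/k$. Then $h\le1+\kappa\le2\kappa$. We also have $h\ge\ln\frac{K+1}{k_0}\ge0.3\kappa$. Indeed, if $k_0=1$, then $\ln(K+1)\ge\frac12\ln(eK)$. Otherwise $k_0\le2Ke^{-\kappa}$, and $\kappa-\ln2\ge0.3\kappa$.

Set $v_k=(S/(e\kappa k))^\alpha$ for $k\ge k_0$, and $v_k=0$ otherwise. Since $k_0\ge S/e$ and $h\le2\kappa$, we have $v\in\mathcal V$. For $k\ge k_0$, we have $k^{1-\alpha}\ge K^{1-\alpha}/e$. Thus
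$$\Gamma\ge\sqrt U\,(e\kappa)^{-\alpha/2}\sum_{k=k_0}^K\frac{k^{(1-\alpha)/2}}k\ge\frac he\sqrt{\frac{K^{1-\alpha}U}\kappa}\gtrsim\sqrt{\kappa K^{1-\alpha}U}.$$

**Part 2.** The prefix sums of any $v\in\mathcal V$ are at most those of $(k^{-2\theta})_k$. The weights $k^{\theta-1/2}$ are nonincreasing. Cauchy–Schwarz and summation by parts give
$$\sum_k\sqrt{v_k/k}\le\Big(\sum_kv_kk^{\theta-1/2}\Big)^{1/2}\Big(\sum_kk^{-\theta-1/2}\Big)^{1/2}\le\sum_kk^{-\theta-1/2}.$$
Equality holds at $v_k=k^{-2\theta}$.

**Part 3.** Every $v\in\mathcal V$ can be written as $v'+v''$ with $v',v''\ge0$, $\|v'\|_1\le1$ and $\|v''\|_\infty\le\ln(K)/K$. Also, $\mathcal V$ contains the simplex. So $\|w\|_2\le\Gamma\le\|w\|_2+2\sqrt{\ln K}$, which gives $\Gamma\asymp\sqrt{\ln K}$.

An $\ell_{2/\alpha}$ ball containing the class has squared radius at least $\max(1,K^{\alpha-1}\ln K)$. By part 1 with $U=1$, or directly if $\alpha=0$, this ball has
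$$\Gamma^2\gtrsim\min\Big\{\ln(eK),\frac1{1-\alpha}\Big\}\cdot\max(K^{1-\alpha},\ln K).$$
If $K^{1-\alpha}\ge\ln^2K$, the right side is at least $\ln^2K$. Otherwise $1-\alpha\le2\ln\ln K/\ln K$, and it is $\Omega(\ln^2K/\ln\ln K)$.

**Part 4.** The first claim is part 1 after rescaling. For the second, let $S$ range over the powers of two in $[K]$, and put $a_S=\ln(eK/S)$ and $h=\sum_S1/a_S\asymp\ln\ln K$.

Take the vector with entries $\ln(eK)/(Sa_S)$ on the first $S$ coordinates and zeros elsewhere. It is the square of an element of $\mathcal L_S$. Mix these vectors with weights $1/(ha_S)$. The mixture $v$ satisfies $v_k\ge\ln(eK)/(hSa_S^2)$ for $k\le S$. Summing over the disjoint ranges $S/2<k\le S$ gives
$$\Gamma\Big(\bigcup_S\mathcal L_S\Big)\ge\sum_S\frac1{2a_S}\sqrt{\frac{\ln(eK)}h}=\frac12\sqrt{h\ln(eK)}\gtrsim\sqrt{\ln K\ln\ln K}.\qquad∎$$
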